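# Rate Limits for Resilient Estimation under Roaming Measurement Attacks in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies estimation of a vector parameter from heterogeneous linear measurements when the attacked measurements change over time. The noise is independent and Gaussian with known variance. An attacker who knows the parameter and the past moves on a known, finite, connected graph of positions. At each position it can alter one set of measurement streams and read the current values of a set containing it. We associate with this model a *roaming degree* $d$, which is defined by a polynomial identity and is either odd or infinite. When $d$ is finite, the minimax error after $t$ steps against at most $B$ moves has order

$$\min\left\{\sqrt{(B+1)/t},\; t^{-1/(2d)}\right\},$$

with constants that depend on the model but not on $t$ or $B$. When $d$ is infinite and moves are unlimited, no polynomial rate is possible. The lower bounds apply to centralized estimators and use attacks that alter at most one measurement per step. Chen, Kar, and Moura obtained almost sure rate exponents approaching $1/4$ against a fixed attacked set. Under unlimited roaming, no estimator reaches $1/6$ unless the streams that can never be attacked already determine the parameter. The rate can also depend on topology. For $N>2s$ agents measuring a scalar, and a freely moving attacker that reads and alters $s$ connected agents, it is $t^{-1/(4s+2)}$ on a complete graph and $t^{-1/6}$ on a ring.

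## I. Introduction

Networks that monitor traffic, pollution, or terrain defend themselves against false data through redundancy. Several devices measure each feature, so sound devices can outvote corrupted ones. Most guarantees of this kind assume that the corrupted devices stay the same. A spoofer mounted on a vehicle violates that assumption: it affects few devices at any instant, yet eventually reaches all of them.

Chen, Kar, and Moura [1] introduced SAGE, a distributed estimator that saturates the innovations of time-averaged measurements. For a fixed attacked set satisfying a redundancy condition, they report almost sure errors $o(t^{-\tau_0})$, where $\tau_0$ can approach $1/4$, on any network that is connected on average. They name attacks that roam over the network as a direction for future work.

This paper asks how much of that guarantee *any* estimator can keep when the attacker roams. In independent Gaussian noise, the answer is governed by the number of moves and by the degree of a polynomial identity.

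### A. Literature Review

Against $s$ fixed attacked sensors, $2s$-sparse observability characterizes recovery without noise [2], [3]. Noisy versions appear in [1], [4]. Roy et al. [5] obtain $t^{-1/2}$ bounds for an online method with a fixed set of adversarial workers under a nullspace condition.

The closest work on moving attacks is by He, Ren, Sandberg, and Johansson [6]. They allow the attacked set to change at every step and show that a saturated distributed filter has bounded error under bounded noise. Their convergence theorem requires a fixed attacked set and no noise. Liu, Park, Rekatsinas, and Tzamos [7] derive error floors for mean estimation when an adversary inspects the data and corrupts a fraction of all entries. Their budget is an average over samples, whereas ours binds at every step. These works do not give optimal rates under roaming or the cost of a move.

We borrow several ideas. Mobile adversaries, general families of corruptible sets, and separate read and write sets come from cryptography and coding [8]–[10]. Moment matching is a standard source of statistical lower bounds and produces slow polynomial rates in finite mixtures [11], [12]. Our invariant is a Nullstellensatz degree, and its dual functionals are the "designs" of proof complexity [13]. In a special case it is the real degree of a partial Boolean function, as in [14], [15]. Our attacker tracks the observer's posterior, as the informed player does in repeated games [16]. Our estimator uses majority votes over blocks [17] and Lepski's selection rule [18].

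### B. Summary of Contributions

We define the roaming degree $d$ for arbitrary measurement vectors and arbitrary read and write sets. All results assume independent Gaussian noise of known variance and a known connected graph of positions.

1. We prove a lower bound for every estimator, every $d$, and every move budget (Theorem 1).
2. We match it up to constants whenever $d<\infty$, with an estimator that does not know the budget (Theorem 2). For $d=\infty$, and a parameter identifiable against stationary attacks, the bounds match for $B\le t/\log t$. Beyond that they differ by a factor of order at most $\sqrt{\log t}$.
3. We show that $1/(2d)$ is also the critical exponent for almost sure convergence under unlimited moves, the form of guarantee given in [1] (Theorem 3).
4. We compute $d$ for natural attack patterns (Theorem 4).

Section II gives the model, and Section III presents the estimator and the main results. Sections IV–VI contain the proofs. Section VII gives examples, and Section VIII concludes.

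## II. Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\mathrm{TV}$ for total variation distance. For an index set $T$, let

$$x^T=\prod_{p\in T}x_p,\qquad (1-x)^T=\prod_{p\in T}(1-x_p).$$

The positive constants $c$ and $C$ may change between lines. They depend only on the measurement vectors, the noise variance, and the roaming pattern defined below.

### B. Measurement and Communication Model

A set of $N$ agents owns the measurement streams $\mathcal P=\{1,\dots,P\}$. At time $t=0,1,\dots$, stream $p$ reports

$$y^{(p)}(t)=\langle h_p,\theta^*\rangle+w^{(p)}(t)+a^{(p)}(t), \tag{1}$$

where $\theta^*\in\mathbb R^M$ is unknown, $h_p$ is a known unit vector, and $a^{(p)}(t)$ is the attack. We call $y(t)\in\mathbb R^P$ a *snapshot*. It is *clean* if $a(t)=0$.

**Assumption 1.** The $w^{(p)}(t)$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma>0$ is known.

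Let $\mathcal H$ have rows $h_p$, and let $\mathcal H_X$ keep the rows in $X$. For $v\ne0$, put

$$S(v)=\{p:\langle h_p,v\rangle\ne0\}.$$

A set $X$ is *globally observable* if $\mathcal H_X$ has rank $M$, or equivalently if $X$ meets every $S(v)$. The streams are *$k$-sparse observable* if $|S(v)|>k$ for every $v\neq0$.

**Assumption 2.** As in [1], the communication graphs are i.i.d. and connected on average. They are independent of the noise and the attack, and messages are not attacked.

An *estimator* $\hat\theta_t$ is any measurable, possibly randomized, function of $y(0),\dots,y(t)$. This includes the local estimate of any agent in any distributed algorithm.

### C. Attack Model

A *roaming pattern* is a connected graph on positions $1,\dots,J$, together with a *write set* $\mathcal A_i$ and a *read set* $\mathcal R_i$ for each position, where $\mathcal A_i\subseteq\mathcal R_i\subseteq\mathcal P$. The estimator knows the pattern but not the attacker's position.

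Let $\mathcal F_t$ be generated by the noise before time $t$ and by the attacker's private randomness, which is independent of the noise.

**Assumption 3.** The attacker knows $\theta^*$ and the estimator. Its position $i_t$ is $\mathcal F_t$-measurable and, for $t\geq1$, equal or adjacent to $i_{t-1}$. The vector $a(t)$ is supported on $\mathcal A_{i_t}$. It is an arbitrary measurable function of $\mathcal F_t$ and of the current noises $w^{(p)}(t)$, $p\in\mathcal R_{i_t}$.

A *move* is a time at which $i_t\ne i_{t-1}$. The choice $\mathcal R_i=\mathcal P$ gives an attacker that sees every current measurement. Assumptions 1–3 hold throughout.

**Definition 1 (Minimax Error).** $\mathcal E(t,B)$ is the infimum of all $\varepsilon$ for which some estimator satisfies

$$\mathbb P(\|\hat\theta_t-\theta^*\|>\varepsilon)\le 1/4$$

for every $\theta^*$ and every attack that makes at most $B$ moves up to time $t$.

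Even for $B=0$, finite error requires that

$$\mathcal P\setminus(\mathcal A_i\cup\mathcal A_{i'})\ \text{ is globally observable for all } i,i'. \tag{2}$$

Otherwise some $\mathcal Hv$ with $v\neq0$ is the difference of two stationary attacks, and arbitrarily distant parameters produce identical data [2].

**Definition 2 (Safe Set).** A nonempty set $T\subseteq\mathcal P$ is *exposed* if some position $i$ has $T\subseteq\mathcal R_i$ and $T\cap\mathcal A_i\ne\emptyset$. Every other nonempty set is *safe*.

Every member of a safe set may be attacked at some time. However, whenever the attacker can alter one member, it cannot read some other member.

**Definition 3 (Roaming Degree).** A *certificate* for $S\subseteq\mathcal P$ is a polynomial identity with real coefficients,

$$\sum_{T\subseteq S,\ T\text{ safe}}\lambda_T\left(x^T+(1-x)^T\right)=1. \tag{3}$$

Its degree is the largest $|T|$ with $\lambda_T\ne0$. Let $\deg S$ be the least degree of a certificate, or $\infty$ if none exists. The *roaming degree* is

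$$d=\max_{v\ne0}\ \deg S(v).$$

Enlarging $S$ cannot increase $\deg S$. There are finitely many sets $S(v)$, so $d$ is determined by finitely many linear systems.

## III. SME: Safe Moment Estimator

Running averages cannot withstand roaming. Suppose that every stream in $S(v)$ belongs to some write set. By touring the positions periodically and injecting suitable constants, an attacker can make every running average converge to $\langle h_p,\theta^*+v\rangle$. SME instead uses products of simultaneous measurements over safe sets.

### A. Algorithm Description

Assume (2). For $y\in\mathbb R^P$, let $\mathsf D(y)$ be the vector $\theta$ in a pair $(i,\theta)$ that minimizes $\|(y-\mathcal H\theta)_{\mathcal P\setminus\mathcal A_i}\|$, with ties broken by the smallest $i$. Let $2/\kappa$ be the least singular value among the matrices $\mathcal H_{\mathcal P\setminus(\mathcal A_i\cup\mathcal A_{i'})}$.

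If $y=\mathcal H\theta^*+w+a$ with $a$ supported on a write set, then the minimum is at most $\|w\|$. Comparing $\mathsf D(y)$ with $\theta^*$ on the streams outside both write sets gives

$$\|\mathsf D(y)-\theta^*\|\le\kappa\|w\|. \tag{4}$$

*Quantization.* Set $\tilde\theta=\mathsf D(y(0))$. For $j\ge1$, define

$$z_p(j)=\mathbf 1\{y^{(p)}(j)>\langle h_p,\tilde\theta\rangle\},\qquad \mu_p(\theta)=\Phi\big(\langle h_p,\theta-\tilde\theta\rangle/\sigma\big).$$

*Moment Test.* Define

$$m_T(\theta)=\frac1t\sum_{j=1}^t\prod_{p\in T}\big(z_p(j)-\mu_p(\theta)\big),\qquad m(\theta)=\max_{T\text{ safe}}|m_T(\theta)|,$$

with $m=0$ if there is no safe set. With $R=4\kappa\sigma\sqrt P$, let

$$\mathcal C_*=\left\{\theta:\ \|\theta-\tilde\theta\|\le R,\ \ m(\theta)\le\sqrt{2(P+5)\log 2/t}\right\}.$$

*Block Tests.* For each integer $k\ge0$ with $n_k=128\cdot2^k\le t$, form $n_k$ disjoint blocks of $l_k=\lfloor t/n_k\rfloor$ consecutive snapshots. Apply $\mathsf D$ to each block average. Let $\mathcal C_k$ consist of the points within distance $\gamma_k=\kappa\sigma\sqrt{8P/l_k}$ of more than half of these estimates. If $n_k>t$, put $\mathcal C_k=\mathbb R^M$.

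*Output.* Take the least $k$ for which the compact set $\mathcal C_*\cap\bigcap_{k'\ge k}\mathcal C_{k'}$ is nonempty, and output its lexicographically smallest point. If $\mathcal C_*$ is empty, output $\tilde\theta$.

### B. Main Results: Limits on the Rate of Convergence

Let $\omega_d(t)=t^{-1/(2d)}$ for $d<\infty$, and let $\omega_\infty(t)=(\log t)^{-1/2}$.

**Theorem 1 (Lower Bound).** For all $t\ge2$ and all integers $0\le B\le t$,

$$\mathcal E(t,B)\ge c\min\left\{\sqrt{(B+1)/t},\ \omega_d(t)\right\}.$$

This holds even if the attacker alters at most one measurement per step.

**Theorem 2 (Upper Bound).** Assume (2). For all $t\ge2$, every $\theta^*$, and every attack with at most $B$ moves, SME satisfies

$$\|\hat\theta_t-\theta^*\|\le C\min\left\{\sqrt{(B+1)/t},\ t^{-1/(2d)}\right\}$$

with probability at least $3/4$. Here $t^{-1/(2d)}$ means $1$ if $d=\infty$.

Finite $d$ implies (2), by Theorem 4 below, so these bounds match whenever $d<\infty$. The error grows like $\sqrt{B+1}$ until $B$ reaches order $t^{1-1/d}$, and further moves do not change its order.

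A minimax bound permits a different attack at each horizon. The next result uses a single parameter and a single attack.

**Theorem 3 (Almost Sure Rates).** Allow unlimited moves.

1. If $d<\infty$, there is an estimator that, for every $\theta^*$ and every attack, satisfies
$$\mathbb P\left(\lim_{t\to\infty}(t+1)^{\tau_0}\|\hat\theta_t-\theta^*\|=0\right)=1 \tag{5}$$
for all $\tau_0<1/(2d)$. Every agent can attain (5) if the agents relay their measurements.
2. For every sequence of estimators, there are a parameter $\theta^*$ and an attack, altering at most one measurement per step, such that
$$\mathbb P\big(\|\hat\theta_t-\theta^*\|\ge c\,\omega_d(t)\big)\ge1/4$$
for infinitely many $t$. Hence (5) fails at $\tau_0=1/(2d)$ if $d<\infty$, and at every $\tau_0>0$ if $d=\infty$.

**Theorem 4 (Values of the Roaming Degree).**

1. If $d$ is finite, then it is odd and (2) holds. Moreover, $d=1$ if and only if $\mathcal P\setminus\bigcup_i\mathcal A_i$ is globally observable.
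2. Suppose that the exposed subsets of $S$ are exactly its nonempty subsets of size at most $r$. Then $\deg S=2r+1$ if $|S|>2r$, and $\deg S=\infty$ otherwise.
3. Suppose that $\mathcal R_i=\mathcal A_i$ for all $i$. Then $\deg S$ is the least degree of a real polynomial in $(x_p)_{p\in S}$ that equals $0$ at $\mathbf 1_T$ and $1$ at $\mathbf 1_{S\setminus T}$, for every $T\subseteq S$ contained in a write set. In particular, (2) implies $d<\infty$.
4. Suppose that $\mathcal R_i=\mathcal A_i$ for all $i$. If the graph of safe pairs in $S$ has an odd cycle, then $\deg S\le3$. Consequently, $d\le3$ if (2) holds and every safe set contains a safe set of size at most two.

Part 1 shows that no model has a critical exponent strictly between $1/6$ and $1/2$. If $d>1$ and (2) holds, then the error $O(t^{-1/4})$ is attainable exactly when $B=O(\sqrt t)$.

Part 2 covers an attacker that may read any $r$ streams and alter any $s$ of them, where $1\le s\le r\le P$. Then $d=2r+1$ under $2r$-sparse observability, and $d=\infty$ otherwise. The exponent depends on how much the attacker reads and not on how much it writes. In particular, one freely roaming corrupted stream rules out every polynomial rate if the attacker sees all current measurements.

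## IV. Lower Bound Analysis: Proof of Theorem 1

Consider three sensors measuring a scalar. Under $\theta^*=0$, add $3u/2$ to a uniformly chosen sensor. Under $\theta^*=u$, subtract $3u/2$ from a uniformly chosen sensor. The two snapshot laws have the same first and second moments.

The proof extends this cancellation to every order below $d$. We first show that the attacker can realize the required mixtures while moving rarely.

### A. Hiding the Attacker's Position

**Lemma 1.** There is a constant $\eta_0\in(0,1/2]$, depending only on the roaming pattern, with the following property. Let $F=\bigotimes_pF_p$ be the law of a clean snapshot. For each exposed $T$, let $\phi_T$ be a function of the coordinates in $T$ that integrates to zero against $F_p$ in each coordinate $p\in T$. Put

$$\phi=\sum_T\phi_T,\qquad \Psi=\sum_T|\phi_T|,$$

and suppose $\Psi\le\eta_0$. Then some attack that alters at most one measurement per step makes the snapshots i.i.d. with law $(1+\phi)F$. Its expected number of moves up to time $t$ is at most $Ct\int\Psi^2\,dF$.

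*Proof.* Let $n_{\rm e}$ be the number of exposed sets. The claim is trivial if $n_{\rm e}=0$. For each exposed $T$, fix a position $i(T)$ and a stream $p(T)$ with

$$T\subseteq\mathcal R_{i(T)},\qquad p(T)\in T\cap\mathcal A_{i(T)}.$$

Let $\psi_i=\sum_{T:\,i(T)=i}\phi_T$.

Let $\Delta$ be the Laplacian of the position graph, and put $W=I-\Delta/J$. This symmetric stochastic matrix is supported on edges and loops. By connectivity, it contracts vectors with zero sum by a factor $\rho<1$. Let $\bar\pi$ be the uniform law on positions, and set

$$\zeta=\frac1{2J},\qquad \eta_0=\min\left\{\frac1{2Jn_{\rm e}},\ \frac{(1-\rho)\zeta}4\right\}.$$

The attacker starts at a uniform position. It maintains a probability vector $\pi$, initially $\bar\pi$, that is a function of the past snapshots. We show by induction that $\pi$ is the conditional law of its position given those snapshots, and that

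$$\|\pi-\bar\pi\|\le\zeta. \tag{6}$$

In particular, $\pi_i\ge1/(2J)$ for every $i$.

*Injection.* At position $i$, the attacker draws an exposed set $T$ uniformly. If $i(T)\ne i$, it does nothing. Otherwise it reads the coordinates in $T$ and redraws coordinate $p(T)$ with density

$$1+n_{\rm e}\,\phi_T/\pi_i$$

relative to $F_{p(T)}$, holding the other coordinates fixed. This function is nonnegative by the choice of $\eta_0$, and it integrates to one.

Given the past snapshots and position $i$, the new snapshot therefore has law $(1+\psi_i/\pi_i)F$. Averaging over $i$ with weights $\pi_i$ gives $(1+\phi)F$, whatever the past.

*Posterior.* After the snapshot, Bayes' rule gives

$$\pi_i^+=\frac{\pi_i+\psi_i}{1+\phi},\qquad \pi_i^+-\pi_i=\frac{\psi_i-\pi_i\phi}{1+\phi}.$$

The increment has conditional mean zero, and

$$\|\pi^+-\pi\|\le4\Psi\le(1-\rho)\zeta. \tag{7}$$

*Movement.* If $\|\pi^+-\bar\pi\|\le\zeta$, the attacker stays and replaces $\pi$ by $\pi^+$. Otherwise it takes one random step according to $W$ and replaces $\pi$ by $W\pi^+$. The choice between these actions depends only on the snapshots, so $\pi$ remains the correct conditional law. In the second case, (6) and (7) give

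$$\|W\pi^+-\bar\pi\|\le\rho(2-\rho)\zeta\le\zeta.$$

This completes the induction.

To count moves, consider $V=\|\pi-\bar\pi\|^2$, which starts at zero and is nonnegative. By (7) and $1+\phi\le3/2$, each Bayes update raises its expectation by at most $24\int\Psi^2dF$. Each step according to $W$ lowers $V$ by at least $(1-\rho^2)\zeta^2$. The expected number of such steps up to time $t$ is therefore at most

$$\frac{24\,t\int\Psi^2dF}{(1-\rho^2)\zeta^2}.\qquad\blacksquare$$

Two features of this construction will be used for Theorem 3. First, $F$ and the $\phi_T$ may be changed between steps. Second, the rule is a fixed randomized map from clean snapshots to observed snapshots, and (6) holds for every input. It is therefore an admissible attack even when the true clean law differs from $F$.

### B. Matching the Snapshot Laws

Fix a unit vector $v$ with $\deg S(v)=d$, and write $S=S(v)$.

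**Lemma 2.** There is $u_0>0$ such that the following holds for every $\theta$ and every $0<u\le u_0$. There are laws $Q_0$ and $Q_1$ of the form in Lemma 1, for the parameters $\theta$ and $\theta+uv$ respectively. In both cases the mean of $\Psi^2$ under the clean law is at most $Cu^2$. For every $n$,

$$\mathrm{TV}(Q_0^{\otimes n},Q_1^{\otimes n})\le C\sqrt n\left(u^d+e^{-c/u^2}\right), \tag{8}$$

where $u^\infty=0$.

*Proof.* Work in the space of multilinear polynomials in $(x_p)_{p\in S}$. By the definition of $\deg S$, the constant $1$ is not in the span of

$$\{x^T+(1-x)^T:\ T\subseteq S\text{ safe},\ |T|<d\}.$$

Choose a linear functional $\Lambda_0$ that vanishes on this span and has $\Lambda_0(1)=1$. Define

$$\Lambda(f)=\tfrac12\Lambda_0\big(f(x)+f(1-x)\big),\qquad b_T=\Lambda(x^T).$$

Then $\Lambda$ is invariant under $x\mapsto1-x$. Also $b_\emptyset=1$, and $b_T=0$ for every safe $T$ with $|T|<d$.

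Let $F$ and $G$ be the clean snapshot laws under $\theta$ and $\theta+uv$. For $p\in S$, put

$$\ell_p=\frac{dG_p}{dF_p}-1,\qquad \bar\ell_p=\frac{dF_p}{dG_p}-1,\qquad L=\frac{dG}{dF}=\prod_{p\in S}(1+\ell_p).$$

Since $1+(1-x_p)\ell_p=(1+\ell_p)(1+x_p\bar\ell_p)$, the invariance of $\Lambda$ gives

$$\sum_{T\subseteq S}b_T\ell^T=\Lambda\Big(\prod_{p\in S}(1+x_p\ell_p)\Big)=\Lambda\Big(\prod_{p\in S}\big(1+(1-x_p)\ell_p\big)\Big)=L\sum_{T\subseteq S}b_T\bar\ell^{\,T}. \tag{9}$$

The attacker can produce the exposed terms of (9), after they have been made bounded. Choose $\eta\in(0,1]$ with $\eta\sum_T|b_T|\le\eta_0$. Lemma 5 in the Appendix provides clipped and centered versions $\xi_p,\bar\xi_p$ of $\ell_p,\bar\ell_p$, bounded by $\eta$. Define

$$Q_0=\Big(1+\sum_{T\subseteq S\text{ exposed}}b_T\xi^T\Big)F,\qquad Q_1=\Big(1+\sum_{T\subseteq S\text{ exposed}}b_T\bar\xi^{\,T}\Big)G.$$

Both laws satisfy the hypotheses of Lemma 1, and the bounds on $\Psi^2$ follow from Lemma 5.

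Let $q_0$ and $q_1$ be their densities relative to $F$. By Lemma 5 and Hölder's inequality, replacing $\xi,\bar\xi$ by $\ell,\bar\ell$ changes each density by at most $Ce^{-c/u^2}$ in $L^2(F)$. After this replacement, (9) shows that $q_1-q_0$ equals

$$\sum_{T\subseteq S\text{ safe}}b_T\big(\ell^T-L\bar\ell^{\,T}\big).$$

Every nonzero term has $|T|\ge d$, so it has $L^2(F)$ norm at most $Cu^d$. If $d=\infty$, the sum vanishes. Since $q_0\ge1/2$,

$$\chi^2(Q_1\|Q_0)\le2\|q_1-q_0\|_{L^2(F)}^2\le C\left(u^d+e^{-c/u^2}\right)^2.$$

Inequality (12) in the Appendix now gives (8). $\blacksquare$

### C. Proof of Theorem 1

Take

$$u=c_1\min\left\{\sqrt{(B+1)/t},\ \omega_d(t)\right\},$$

with $c_1$ small. For every $d$ we have $\omega_d(t)\le C(\log t)^{-1/2}$. We can therefore choose $c_1$ so that, for all $t\ge2$, we have $u\le u_0$ and the right side of (8) is at most $1/8$ for $n=t+1$.

Under $\theta^*=0$, use Lemma 1 to produce $Q_0$. Under $\theta^*=uv$, use it to produce $Q_1$. To enforce the budget, modify both attacks: when about to make move $B+1$, the attacker stays in place and stops injecting. By Markov's inequality, this happens by time $t$ with probability at most

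$$Cu^2t/(B+1)\le Cc_1^2.$$

Shrinking $c_1$ makes this at most $1/16$ for each attack.

The two laws of $(y(0),\dots,y(t))$ are now within total variation distance $1/4$. By (11), every estimator errs by at least $u/2$ with probability at least $3/8$ under one of them. Hence $\mathcal E(t,B)\ge u/2$. $\blacksquare$

## V. Convergence Analysis: Proofs of Theorems 2 and 3

### A. Behavior of the Safe Moments

**Lemma 3.** For every attack and every $\varepsilon>0$,

$$\mathbb P\big(m(\theta^*)>\varepsilon\big)\le2^{P+1}e^{-t\varepsilon^2/2}.$$

*Proof.* Fix a safe set $T$ and a time $j\ge1$. Condition on $\mathcal F_j$, which determines $\tilde\theta$ and the position $i=i_j$. If stream $p$ is not altered, then $z_p(j)$ has conditional mean $\mu_p(\theta^*)$.

If $T\cap\mathcal A_i=\emptyset$, the factors $z_p(j)-\mu_p(\theta^*)$, $p\in T$, are independent and centered. Otherwise safety gives some $p\in T\setminus\mathcal R_i$. This stream is neither altered nor read, so its factor is centered and independent of the other factors.

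In both cases the product has conditional mean zero. The summands of $m_T(\theta^*)$ are thus martingale differences bounded by one. Apply (13) and a union bound over $T$. $\blacksquare$

**Lemma 4.** Let $d<\infty$. For each $R'>0$ there is a constant $C_{R'}$ such that, if $\|\tilde\theta-\theta^*\|\le R'$, then every $\theta$ satisfies

$$\min\{1,\|\theta-\theta^*\|\}^d\le C_{R'}\big(m(\theta)+m(\theta^*)\big).$$

*Proof.* For each of the finitely many sets $S(v)$, fix a certificate of degree at most $d$. Let $c_0\sqrt P$ be the least singular value among the matrices $\mathcal H_X$ with $X$ globally observable.

Put $e=\theta-\theta^*$, and assume $e\ne0$. The set

$$X=\{p:|\langle h_p,e\rangle|<c_0\|e\|\}$$

is not globally observable, because $\|\mathcal H_Xe\|<c_0\sqrt P\|e\|$. Hence some $S(v)$ is disjoint from $X$.

For $p\in S(v)$, let $\delta_p=\mu_p(\theta)-\mu_p(\theta^*)$. The function $\Phi$ is increasing, with derivative bounded below on compact intervals, and $|\langle h_p,\theta^*-\tilde\theta\rangle|\le R'$. Therefore

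$$|\delta_p|\ge\beta:=c_{R'}\min\{1,\|e\|\}$$

for some $c_{R'}\in(0,1]$.

In the certificate (3) for $S(v)$, substitute

$$x_p=\frac{z_p(j)-\mu_p(\theta^*)}{\delta_p},\qquad 1-x_p=-\frac{z_p(j)-\mu_p(\theta)}{\delta_p}.$$

Averaging over $j=1,\dots,t$ gives

$$1=\sum_T\lambda_T\,\frac{m_T(\theta^*)+(-1)^{|T|}m_T(\theta)}{\delta^T}\le\beta^{-d}\big(m(\theta^*)+m(\theta)\big)\sum_T|\lambda_T|.$$

Multiplying by $\beta^d$ proves the claim. $\blacksquare$

### B. Proof of Theorem 2

By (4) and Markov's inequality, $\|\tilde\theta-\theta^*\|\le R$ with probability at least $15/16$. Together with Lemma 3, this gives $\theta^*\in\mathcal C_*$ with probability at least $7/8$.

On that event, every $\theta\in\mathcal C_*$ is within $2R$ of $\theta^*$. Using Lemma 4 when $d<\infty$, we obtain

$$\|\theta-\theta^*\|\le Ct^{-1/(2d)}\qquad\text{for all }\theta\in\mathcal C_*. \tag{10}$$

Call a block at level $k$ *noisy* if its average noise has norm greater than $\gamma_k/\kappa$. Within a level these events are independent, and each has probability at most $1/8$. By (14), at least a quarter of the blocks at level $k$ are noisy with probability at most $e^{-n_k/32}$. These probabilities sum to less than $1/8$.

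Thus, with probability at least $3/4$, we have $\theta^*\in\mathcal C_*$ and fewer than a quarter of the blocks are noisy at every level. Work on this event.

At each level, the position changes inside at most $B$ blocks. In any other block the average attack is supported on a single write set, so (4) applies. Consequently $\theta^*\in\mathcal C_k$ whenever $n_k\ge4B$.

Let $k$ be the least index with $n_k\ge4B$, so that $n_k\le128(B+1)$. The output rule stops at or before $k$. Hence $\hat\theta_t\in\mathcal C_*\cap\mathcal C_k$, and (10) applies to $\hat\theta_t$.

If $n_k\le t$, then $\mathcal C_k$ has diameter at most $2\gamma_k$, because two majorities share a block. Since $l_k\ge t/(2n_k)$,

$$\|\hat\theta_t-\theta^*\|\le2\gamma_k\le C\sqrt{(B+1)/t}.$$

If $n_k>t$, then $(B+1)/t>1/128$, and the bound $2R$ gives the same conclusion. $\blacksquare$

### C. Proof of Theorem 3

*Part 1.* Let $\hat\theta_t$ be the first point, in a fixed enumeration of $\mathbb Q^M$, at which $m$ is within $1/t$ of its infimum. Lemma 3 and the Borel–Cantelli lemma give $m(\theta^*)=O(\sqrt{\log t/t})$ almost surely. The same bound holds for $m(\hat\theta_t)$. Lemma 4, applied pathwise with $R'=1+\|\tilde\theta-\theta^*\|$, then gives

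$$\|\hat\theta_t-\theta^*\|=O\big((\log t/t)^{1/(2d)}\big)\quad\text{almost surely}.$$

For the distributed statement, let agents forward all new time-stamped measurements over every active link. The links that are active with positive probability form a connected graph. Divide $(t/2,t]$ into $N$ nearly equal intervals. Except with probability exponentially small in $t$, each such link is active in each interval. By Borel–Cantelli, for all large $t$ every agent holds the snapshots up to time $\lfloor t/2\rfloor$ and can compute $\hat\theta_{\lfloor t/2\rfloor}$.

*Part 2.* Take $v$ and $c_1$ from Section IV. Set $t_0=-1$. Choose $2\le t_1<t_2<\cdots$ growing so quickly that $u_k=c_1\omega_d(t_k)$ satisfies

$$u_{k+1}\le u_k/5,\qquad (t_k+1)Pu_{k+1}^2/\sigma^2\le2^{-k}/32\qquad(k\geq1).$$

Call the time interval $(t_{k-1},t_k]$ epoch $k$.

We first build an auxiliary process whose parameter changes between epochs. Start with $\theta_0=0$. In epoch $k$, apply Lemma 2 to the pair $\theta_{k-1}$ and $\theta_{k-1}+u_kv$, and consider two options:

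- the parameter is $\theta_k=\theta_{k-1}$, and the attacker produces $Q_0$;
- the parameter is $\theta_k=\theta_{k-1}+u_kv$, and the attacker produces $Q_1$.

The attacker carries its position and its vector $\pi$ across epochs, so all snapshots are independent with the designated laws. By (8), the two options give records up to time $t_k$ within total variation distance $1/8$. By (11), we can choose an option for which

$$\mathbb P\big(\|\hat\theta_{t_k}-\theta_k\|\ge u_k/2\big)\ge3/8.$$

Now let $\theta^*=\lim_k\theta_k$. Then

$$\|\theta^*-\theta_k\|\le\tfrac54u_{k+1}\le u_k/4.$$

Run the same attack rule on clean snapshots generated by the constant parameter $\theta^*$. This is admissible by the observations after Lemma 1. Over any finite horizon, the relative entropy between the two clean processes is at most

$$\sum_{k\geq1}(t_k+1)\frac{P\|\theta^*-\theta_k\|^2}{2\sigma^2}\le\frac1{32}.$$

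By Pinsker's inequality, they are within total variation distance $1/8$. Applying the same randomized rule to both cannot increase this distance. In the actual process, therefore,

$$\mathbb P\big(\|\hat\theta_{t_k}-\theta^*\|\ge u_k/4\big)\ge1/4\qquad\text{for every }k.\qquad\blacksquare$$

## VI. Resilience Analysis: Proof of Theorem 4

Write $f=\sum_T\lambda_Tx^T$. A certificate is then a multilinear polynomial that has only safe monomials and satisfies $f(x)+f(1-x)=1$.

We use two elementary facts. Multilinear polynomials that agree on $\{0,1\}^S$ are equal. Also, by Möbius inversion, if $f(\mathbf 1_U)=0$ for every $U\subseteq T$, then the coefficient of $x^T$ is zero.

*Part 1.* Suppose that a certificate has even degree and that $T$ has maximal size subject to $\lambda_T\ne0$. The coefficient of $x^T$ on the left of (3) is then $2\lambda_T\neq0$, which is impossible. So finite degrees are odd.

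Suppose that $S(v)\subseteq\mathcal A_i\cup\mathcal A_{i'}$. Evaluate (3) at the indicator of $S(v)\cap\mathcal A_i$. A nonzero term requires $T\subseteq\mathcal A_i$ or $T\subseteq\mathcal A_{i'}$, and such sets are exposed. The left side is therefore zero, and no certificate exists. Hence finite $d$ implies (2).

A singleton is safe exactly when its stream lies in no write set. Since $x_p+(1-x_p)=1$, we have $\deg S=1$ exactly when $S$ contains such a stream. This gives the criterion for $d=1$.

*Part 2.* A certificate $f$ vanishes at Boolean points of weight at most $r$. It therefore equals one at points of weight at least $|S|-r$. This is impossible if $|S|\le2r$.

For $|S|>2r$, we symmetrize as in [14]. The average of $x^T$ over points of weight $k$ is $\binom{k}{|T|}/\binom{|S|}{|T|}$. So the average of $f$ is a polynomial $g(k)$ of degree at most that of $f$. It equals zero at $0,\dots,r$ and one at $|S|-r,\dots,|S|$. By Rolle's theorem, the nonzero polynomial $g'$ has at least $2r$ roots. Thus $f$ has degree at least $2r+1$.

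Conversely, the multilinear polynomial for the majority of $2r+1$ of the variables is a certificate. Majority is self-dual, and all its monomials have size greater than $r$.

*Part 3.* Here the exposed sets are the nonempty subsets of write sets. Every certificate therefore has the stated values.

Conversely, let $g$ have those values. Reducing with $x_p^2=x_p$ makes $g$ multilinear without raising its degree. Put

$$f(x)=\tfrac12\big(g(x)+1-g(1-x)\big).$$

Then $f$ has the same prescribed values and satisfies $f(x)+f(1-x)=1$. By Möbius inversion, it has only safe monomials, so it is a certificate.

Under (2), no $S(v)$ is covered by two write sets. The points at which the values $0$ and $1$ are prescribed are then distinct, and interpolation supplies $g$.

*Part 4.* Supersets of safe sets are now safe. Label an odd cycle of safe pairs by $0,\dots,n-1$, and put $x_n=x_0$. Let $f$ be the multilinear reduction of

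$$(2x_0-1)\sum_{k=0}^{n-1}(-1)^kx_kx_{k+1}.$$

Every monomial of $f$ contains a safe pair and has size at most three. Because $n$ is odd, on Boolean points we have

$$f(x)+f(1-x)=(2x_0-1)\sum_{k=0}^{n-1}(-1)^k(x_k+x_{k+1}-1)=(2x_0-1)^2=1.$$

Thus $f$ is a certificate of degree at most three.

For the last assertion, fix $v\neq0$. If $S(v)$ contains a safe singleton, its degree is one. Otherwise, suppose that its graph of safe pairs is bipartite. Neither side contains a safe set of size at most two, so by hypothesis each side lies in a write set. This contradicts (2). The graph therefore has an odd cycle, and $\deg S(v)\le3$. $\blacksquare$

## VII. Examples

The following examples take $\mathcal R_i=\mathcal A_i$ and allow unlimited moves.

### A. Homogeneous Measurements

Let $N\ge2s+1$ agents each measure a scalar $\theta^*$, where $s\geq1$. The attacker holds $s$ agents that form a connected subgraph of a fixed network, and a move exchanges one agent.

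On the complete graph, Theorem 4(2) gives $d=2s+1$. The minimax error has order $t^{-1/(4s+2)}$.

On the ring, number the agents $0,\dots,N-1$. Any two agents at distance at least $s$ form a safe pair. The pairs

$$\{k,\ (k+s)\bmod(2s+1)\},\qquad k=0,\dots,2s,$$

all have this property. They form one odd cycle, because $s$ and $2s+1$ are coprime. Every agent can be attacked, so parts 1 and 4 of Theorem 4 give $d=3$. The minimax error has order $t^{-1/6}$ for every $s$.

The two networks tolerate the same number of attacked agents, but their exponents differ by the factor $(2s+1)/3$. The ring also shows that $d$ is not simply the size of the smallest set that two positions cannot cover. When $N=2s+1$, two positions cover any $2s$ agents, and yet $d=3$.

### B. Heterogeneous Measurements

Consider a field model like that of [1]. Agents occupy points in the plane, and each measures some components of $\theta^*$ once per step. Let $S_m$ be the streams that measure component $m$. Every $S(v)$ contains some $S_m$, so $d=\max_m\deg S_m$.

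If the attacker may hold any $s$ agents, and each component is measured by more than $2s$ agents, then $d=2s+1$.

Suppose instead that the attacker holds all agents inside a closed axis-parallel square of fixed size, which it can move anywhere. A set of points fits in such a square exactly when each pair does. Every safe set therefore contains a safe pair. If no two squares cover all the agents measuring any one component, then (2) holds and $d=3$. The minimax error has order $t^{-1/6}$, however many agents the square contains.

## VIII. Conclusion

In independent Gaussian noise, a finite roaming degree determines both the best rate exponent and the number of moves after which mobility stops affecting the order of the error. Certificates give the estimator, and the functionals dual to them give the attacks. The exponent approached in [1] cannot survive unlimited roaming unless a globally observable set of streams is permanently out of reach.

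We have not closed the gap between $(\log t)^{-1/2}$ and a constant when $d=\infty$ and moves are unlimited. The constants are not optimized. SME also requires the roaming pattern, relayed measurements, and computation that can be exponential in $P$. Whether the same rates are attainable by a recursion with messages as small as those of SAGE is left for future work.

## Appendix

We use the following standard inequalities [19], [20].

If $\mathbb P_0,\mathbb P_1$ are data laws for parameters $\theta_0,\theta_1$ at distance $u$, then every estimator satisfies

$$\max_{k\in\{0,1\}}\mathbb P_k\big(\|\hat\theta-\theta_k\|\ge u/2\big)\ge\tfrac12\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big). \tag{11}$$

Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, where $\mathrm{KL}$ is relative entropy. Since $\mathrm{KL}$ is additive over products and is at most $\chi^2$,

$$\mathrm{TV}(Q_0^{\otimes n},Q_1^{\otimes n})\le\sqrt{n\,\chi^2(Q_1\|Q_0)/2}. \tag{12}$$

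For martingale differences $X_j$ with $|X_j|\le1$,

$$\mathbb P\Big(\Big|\frac1t\sum_{j=1}^tX_j\Big|>\varepsilon\Big)\le2e^{-t\varepsilon^2/2}. \tag{13}$$

For independent $X_j\in[0,1]$,

$$\mathbb P\Big(\frac1n\sum_{j=1}^n(X_j-\mathbb EX_j)\ge\varepsilon\Big)\le e^{-2n\varepsilon^2}. \tag{14}$$

The last lemma uses the notation of the proof of Lemma 2.

**Lemma 5.** Fix $\eta\in(0,1]$. For all sufficiently small $u$, uniformly in $\theta$, there are functions $\xi_p,\bar\xi_p$ of coordinate $p$, bounded by $\eta$, with

$$\int\xi_p\,dF_p=\int\bar\xi_p\,dG_p=0.$$

In both $L^{2P+2}(F)$ and $L^{2P+2}(G)$:

1. $L$ has norm at most $C$;
2. $\ell_p,\bar\ell_p,\xi_p,\bar\xi_p$ have norm at most $Cu$;
3. $\xi_p-\ell_p$ and $\bar\xi_p-\bar\ell_p$ have norm at most $Ce^{-c/u^2}$.

*Proof.* Take $u\le1$, and put $c_p=\langle h_p,v\rangle/\sigma$ and $Z_p=(y^{(p)}-\langle h_p,\theta\rangle)/\sigma$. Under both laws, $Z_p$ is normal with unit variance and bounded mean. Moreover,

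$$\log(1+\ell_p)=-\log(1+\bar\ell_p)=uc_pZ_p-u^2c_p^2/2.$$

Hence $|\ell_p|,|\bar\ell_p|\le Cu\,e^{C|Z_p|}$ and $L\le e^{C\sum_p|Z_p|}$. This bounds every fixed moment of $L$, $\ell_p/u$, and $\bar\ell_p/u$.

Clip $\ell_p$ and $\bar\ell_p$ to $[-\eta/2,\eta/2]$. For small $u$, clipping acts only when $|Z_p|\ge c/u$. That event has probability at most $Ce^{-c/u^2}$ under both laws. By the Cauchy–Schwarz inequality, the clipping errors have norm at most $Ce^{-c/u^2}$.

Since $\int\ell_p\,dF_p=\int\bar\ell_p\,dG_p=0$, the means of the clipped functions under $F_p$ and $G_p$, respectively, satisfy the same bound. Subtracting these means defines $\xi_p$ and $\bar\xi_p$ and proves all the claims. $\blacksquare$
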